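# The Cost of Bias-Control Limited Sources in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** With perfect randomness, a counting query can be answered with $\xi$-differential privacy and expected error $\rho=\Theta(1/\xi)$. We study how much larger $\xi\rho$ must be with a Bias-Control Limited (BCL) source, in which every bit may have bias $\delta$ and $b$ bits may be fixed adaptively. Dodis and Yao (CRYPTO'15) proved that $\xi\rho=\Omega((1+\delta)^b)$. Yao and Li proposed an explicit mechanism, but their bound on $\xi$ always exceeds $2^b$.

We define an explicit loss exponent $\Lambda$, which equals $\sqrt{8\delta b\ln\rho}-2\delta b\pm O(\delta\ln\rho)$ when $2\delta b\le\ln\rho$. We prove that every mechanism has $\ln(\xi\rho)\ge\Lambda-3\sqrt\Lambda-9$. For $\delta$ bounded away from 1, we construct mechanisms with $\ln(\xi\rho)\le\Lambda+\ln(\Lambda+4)+O(\delta b+1)$. The bounds agree up to a constant factor throughout the feasible range, and their leading terms agree when $\delta b=o(\ln\rho)$. If privacy is measured in statistical distance, the leading terms agree for all parameters.

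## 1 Introduction

Physical generators produce bits that are biased and correlated. A standard model for them is the Santha-Vazirani (SV) source [SV86], in which each bit, conditioned on the earlier ones, equals 1 with probability between $q=\frac{1-\delta}2$ and $p=\frac{1+\delta}2$. No nearly unbiased bit can be extracted from this source, and it does not support encryption, commitment or secret sharing [DOPS04].

Differential privacy [DMNS06] behaves differently. Here a mechanism approximates a statistic of a database with expected error $\rho$, and changing one record may change the probability of each output by a factor of at most $1+\xi$. Dodis, López-Alt, Mironov and Vadhan [DLMV12] achieved this with SV sources and $\rho=\mathrm{poly}(1/\xi)$. They asked whether less structured sources also suffice.

A natural candidate is the BCL source of Dodis [Dod01], an SV source in which the adversary may also fix up to $b$ bits outright. Dodis and Yao [DY15] showed that it forces $\xi\rho>2^{-9}(1+\delta)^b$. Yao and Li [YL15] proposed a finite-precision mechanism for it. However, the privacy parameter in their Theorem 2 is at least $(\frac2{1-\delta})^b$, however much noise is added (see Section 4.4). To our knowledge, the following question has remained unanswered.

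OPEN QUESTION. *What is the best tradeoff between privacy and utility with a BCL source, and how large can $b$ be?*

**Our Results and Techniques.**

Let $L=\ln\rho$, and define
$$\Lambda=\inf\big\{(1-\theta)L+\theta b\ln(1+s)\;:\;0<s\le1,\ 0\le\theta\le1,\ p(1+s)^\theta+q(1-s)^\theta\le1\big\}.$$
We show that $e^\Lambda$ is essentially the factor by which the source increases $\xi\rho$.

The mechanisms of [DLMV12, YL15] sample noise by arithmetic coding, where one fixed bit can double the probability of a noise value. We use noisy binary search [Hor63, BZ74] instead, so that each bit multiplies the weight of a value by about $1\pm s$. A small $s$ weakens the fixed bits, but it lengthens the search and strengthens the bias. The formula for $\Lambda$ balances these two effects. For the lower bound, we analyze an adversary that spends its interventions in proportion to the information revealed about its target. Our contributions are the following.

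- *We reduce differential privacy with BCL sources to two sampling tasks (Theorem 1).*
- *We solve both tasks explicitly. This gives arbitrarily small $\xi$ for every $\delta<1$ and every $b$ (Theorem 2).*
- *We find the optimal exponent for amplifying a rare event, or a small difference between two events, with a BCL source (Theorem 3). It yields a lower bound for all mechanisms (Theorem 4).*
- *For $b\ge1$ and $\delta$ bounded away from 1, the tradeoff $\xi\rho=O(1)$ is attainable if and only if $\delta b\ln\rho=O(1)$. When $1+\delta\ln\rho\ll\ln(\xi\rho)\ll\ln\rho$, the largest tolerable $b$ is $(1+o(1))\frac{\ln^2(\xi\rho)}{8\delta\ln\rho}$ (Corollary 1).*

One gap remains. For pure differential privacy with $\delta b=\Theta(\ln\rho)$, we determine $\ln(\xi\rho)$ only up to a constant factor.

## 2 Preliminaries

This section fixes the notation and the model, which is that of [DLMV12, YL15].

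Throughout, $0<\delta<1$ and $b\ge1$ is an integer. Put
$$p=\tfrac{1+\delta}2,\qquad q=\tfrac{1-\delta}2,\qquad\kappa=\ln\tfrac pq,\qquad\alpha=\log_2\tfrac1p=1-\log_2(1+\delta).$$
If $\delta$ is bounded away from 1, then $\kappa=O(\delta)$. We write $\mathcal U$ for the uniform source, and $\mathrm{KL}(t\|u)=t\ln\frac tu+(1-t)\ln\frac{1-t}{1-u}$.

**Definition 1.** ([Dod01]) *A distribution on bit sequences belongs to $\mathcal{BCL}(\delta,b)$ if, after each prefix of positive probability, either*

*(A) the next bit is determined (an intervention), or*

*(B) the next bit equals 1 with conditional probability in $[q,p]$,*

*and (A) occurs at most $b$ times along every sequence.*

Conditioned on any prefix of positive probability, the remaining bits again have a distribution in $\mathcal{BCL}(\delta,b)$.

Databases that differ in one row are called neighboring. We consider integer-valued queries $f$ with $|f(D_1)-f(D_2)|\le1$ for neighboring $D_1,D_2$. An example is the Hamming weight of a database of bits. The number of rows is not bounded in advance.

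A mechanism $M(D,f;\mathbf r)$ reads bits $\mathbf r$ and outputs an integer with probability one. As in [YL15, Remark 2], for each $D,f,z$ the event $M(D,f;\mathbf r)=z$ depends on finitely many bits.

**Definition 2.** *A mechanism $M$ is $(\mathcal R,\xi)$-differentially private if, under every distribution in $\mathcal R$,*
$$\Pr[M(D_1,f;\mathbf r)=z]\le(1+\xi)\Pr[M(D_2,f;\mathbf r)=z]$$
*for all $f$, all $z$ and all neighboring $D_1,D_2$. It is $(\mathcal R,\xi)$-additively private if the two output distributions always have statistical distance at most $\xi$.*

Additive privacy is often called $(0,\xi)$-differential privacy. Differential privacy with parameter $\xi$ implies additive privacy with parameter $\xi/(1+\xi)$.

**Definition 3.** *A mechanism $M$ has $(\mathcal R,\rho)$-utility if $\mathbb E|M(D,f;\mathbf r)-f(D)|\le\rho$ for all $D$, all $f$ and all distributions in $\mathcal R$.*

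**Definition 4.** *Let $\xi_{\rm pure}(\rho)$ be the infimum of all $\xi$ such that some $(\mathcal{BCL}(\delta,b),\xi)$-differentially private mechanism has $(\mathcal U,\rho)$-utility. Define $\xi_{\rm add}(\rho)$ in the same way for additive privacy.*

*Remark 1.* Definition 4 measures utility under $\mathcal U$, as do [DY15] and [YL15, Theorem 4]. We also bound the error of our mechanisms under every BCL distribution.

## 3 Spread Sampling and the Loss Exponent

In this section we isolate two sampling tasks and show that they suffice for privacy. We then define the quantity that governs their cost.

**Definition 5.** *A function $W:\{0,1\}^n\to\{0,\dots,N-1\}$ is an $\eta$-spread sampler if each value has probability at most $\eta$ under every distribution in $\mathcal{BCL}(\delta,b)$.*

*A function $C:\{0,1\}^m\to\{0,1\}$ is a $\varphi$-robust coin if it is unbiased under $\mathcal U$, and each value has probability at least $\varphi>0$ under every distribution in $\mathcal{BCL}(\delta,b)$.*

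A spread sampler is a deterministic condenser without error; see [GP19] for condensers of SV sources. Given $W$ and $C$, we define two mechanisms on input $y=f(D)$. Both add noise and then round, an idea taken from [DLMV12].

The mechanism $M_{\rm add}$ outputs $N\lfloor(y+W)/N\rfloor$.

The mechanism $M_{\rm pure}$ first tosses $C$ to obtain a sign. It then tosses $C$ until a 0 appears, and lets $J$ be the number of 1's before that 0. It sets $G=J$ if the sign is positive and $G=-1-J$ otherwise. Only after this does it sample $W$. Every call uses fresh bits, and the output is
$$2N\Big\lfloor\frac{y+X}{2N}\Big\rfloor,\qquad\text{where }X=NG+W.$$

**Theorem 1.** *Let $W$ be $\eta$-spread and let $C$ be $\varphi$-robust.*

*(1) $M_{\rm add}$ is $(\mathcal{BCL}(\delta,b),\eta)$-additively private, and its error is always less than $N$.*

*(2) $M_{\rm pure}$ is $(\mathcal{BCL}(\delta,b),\eta/\varphi^2)$-differentially private. It has $(\mathcal U,4N)$-utility and $(\mathcal{BCL}(\delta,b),(2+1/\varphi)N)$-utility.*

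*Proof.* (1) The outputs on $y$ and $y+1$ differ only if $N$ divides $y+W+1$, which holds for exactly one value of $W$. The error bound is immediate.

(2) Fix a BCL distribution. Each value $g$ of $G$ corresponds to one sequence of tosses. The sequence for $g\pm1$ is obtained from a prefix of the sequence for $g$ by appending at most two tosses. (For the pair $0,-1$, this prefix is empty.) Hence
$$\Pr[G=g\pm1]\ge\varphi^2\Pr[G=g].\tag{1}$$

Let $|y-y'|=1$ and let $z$ be a multiple of $2N$. The output on $y$ is $z$ exactly when $X$ lies in a certain interval $I$ of $2N$ integers. Let $I'$ be the corresponding interval for $y'$. Then $I\setminus I'$ is a single point $x$, adjacent to $I'$.

Put $g=\lfloor x/N\rfloor$. If $I'=[x+1,x+2N]$, then $G=g+1$ implies $X\in I'$. If $I'=[x-2N,x-1]$, then $G=g-1$ implies $X\in I'$. Since $W$ is sampled after $G$, inequality (1) gives
$$\Pr[X=x]\le\eta\Pr[G=g]\le\frac\eta{\varphi^2}\Pr[X\in I'].$$
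Thus $\Pr[X\in I]\le(1+\eta/\varphi^2)\Pr[X\in I']$.

The error is at most $|X|+2N\le(J+1)N+2N$. We have $\mathbb E[J+1]=2$ under $\mathcal U$, and $\mathbb E[J+1]\le1/\varphi$ under every BCL distribution. In particular, the mechanism halts with probability one. Each output arises from finitely many values of $G$, so it depends on finitely many bits. $\square$

**Definition 6.** *A pair $(s,\theta)\in(0,1]\times[0,1]$ is admissible if $p(1+s)^\theta+q(1-s)^\theta\le1$, where $0^0=1$. For $L>0$, the loss exponent is*
$$\Lambda=\Lambda(L)=\inf_{(s,\theta)\text{ admissible}}\big[(1-\theta)L+\theta b\ln(1+s)\big].\tag{2}$$

Let $s_*$ be the root in $(0,1)$ of $p\ln(1+s)+q\ln(1-s)=0$. The following elementary facts are proved in Appendix A.

**Lemma 1.** *(a) Admissibility is preserved when $s$ increases or $\theta$ decreases. The pair $(1,\alpha)$ is admissible, and every admissible pair has $\theta\le\alpha$.*

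*(b) We have $s_*>\delta$, and $s_*=(2+o(1))\delta$ as $\delta\to0$. Every $s\in(s_*,1]$ is admissible with some $\theta>0$.*

*(c) Both $\Lambda(L)$ and $L-\Lambda(L)$ are nondecreasing in $L$, and $\delta L\le\Lambda\le L$.*

*(d) If $2\delta b\le L$, then*
$$-4\delta L\le\Lambda-\big(\sqrt{8\delta bL}-2\delta b\big)\le6\delta L.$$
*For all parameters, $\Lambda=\Theta(\min\{L,\ \delta L+\sqrt{\delta bL}\})$, with absolute constants.*

## 4 Near-Optimal Mechanisms with BCL Sources

We now construct the sampler and the coin, and analyze the resulting mechanisms. We then prove the lower bound and compare both bounds with earlier work.

### 4.1 Explicit Construction

Let $\rho\ge4$, $L=\ln\rho$ and $\Lambda=\Lambda(L)$.

**Step 1 (parameters).** Let $N$ be the power of two in $(\rho/8,\rho/4]$. Among the finitely many admissible pairs for which $bs$ and $\lceil L\rceil\theta$ are integers, fix one that minimizes the expression in (2). Put
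$$K=\lceil\Lambda\rceil+3,\qquad s'=s\cdot\frac{K+1}{K-1}.$$

**Step 2 (the sampler $W$).** If $\theta=0$ or $s'>1$, output the number represented by the next $\log_2N$ bits. Otherwise, put
$$n=b+\Big\lceil\frac{2(2\ln N+b)}{pq\,\theta^2s^2}\Big\rceil,$$
give each $i\in\{0,\dots,N-1\}$ the weight $w_i=1/N$, and repeat the following at most $n$ times.

1. Let $T=\sum_iw_i$. If some $w_i\ge T/K$, leave the loop.
2. Cut $\{0,\dots,N-1\}$ into an initial and a final segment whose weights $A\ge B$ are as close as possible. Put $\sigma=s\lfloor nA/B\rfloor/n$.
3. Read one bit as a sign $r=\pm1$. Multiply the weights in the heavier segment by $1+rs$, and those in the lighter segment by $1-r\sigma$.

Output an index of maximum weight. All ties are broken by a fixed rule.

**Step 3 (the coin $C$).** Let $h$ be the least integer such that $h\ge(b+1)/\delta$ and $h+b$ is odd. Output the majority of the next $h+b$ bits.

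**Step 4.** Use $W$ and $C$ in the mechanisms of Section 3. $\square$

*Remark 2.* In Step 2, the weights are constant on at most $n+1$ intervals. Each weight is $1/N$ times a product of at most $n$ fractions with denominator $bn$. Moreover, $s\ge1/b$ and $\theta\ge1/\lceil L\rceil$. So once the parameters are fixed, $W$ and $C$ run in time polynomial in $\ln\rho$, $b$, $1/\delta$ and $1/(1-\delta)$.

### 4.2 Concrete Results for Privacy and Utility

**Theorem 2.** *The mechanism $M_{\rm pure}$ is $(\mathcal{BCL}(\delta,b),\xi)$-differentially private with*
$$\xi=\frac{(\Lambda+4)\,e^{\Lambda+4\kappa(b+3)+10}}{\rho}.$$
*It has $(\mathcal U,\rho)$-utility and $(\mathcal{BCL}(\delta,b),\,2e^{2\kappa(b+3)}\rho)$-utility.*

*The mechanism $M_{\rm add}$ is additively private with parameter $(\Lambda+4)e^{\Lambda+8}/\rho$, and its error is always less than $\rho$.*

The idea is that admissibility makes $w_i^\theta$ a supermartingale between interventions, while an intervention increases $w_i$ by a factor of at most $1+s'$. Hence no index is likely to become heavy. The total weight is almost conserved, which forces some index to become heavy before the loop runs out.

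**Proposition 1.** *The sampler $W$ is $\eta$-spread with $\eta=164(\Lambda+4)e^\Lambda/N$.*

*Proof.* Fix a BCL distribution and an index $i$. We first show that
$$\Pr[W=i]\le3K\Big(\frac{(1+s')^b}N\Big)^\theta.\tag{3}$$
This is trivial if $\theta=0$. If $s'>1$, then
$$\Pr[W=i]\le\min\{1,p^{\log_2N-b}\}=\min\{1,2^b/N\}^\alpha,$$
and (3) follows from $\theta\le\alpha$. So assume that the loop is used.

*The total weight.* Moving the cut past an index $k$ changes the signed difference of the two segment weights by $2w_k$. The best cut therefore has $A-B\le\max_kw_k<T/K$. It follows that $A/B\le\frac{K+1}{K-1}$, and so $s\le\sigma\le s'$. One round changes $T$ by at most $|sA-\sigma B|\le B/n\le T/(2n)$. Hence $T\ge(1-\frac1{2n})^n\ge\frac12$ at all times.

*Leaving the loop at its first test.* Each round multiplies $w_i$ by $1\pm x$, for some $x\in[s,s']$ determined by the past. In a round without intervention, the conditional expectation of $(1\pm x)^\theta$ is at most $p(1+x)^\theta+q(1-x)^\theta$. This is at most 1 by Lemma 1(a).

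Let $I$ count the interventions so far. Then $w_i^\theta(1+s')^{-\theta I}$ is a nonnegative supermartingale with initial value $N^{-\theta}$. If the test in item 1 ends the loop and $i$ is output, then $w_i\ge1/(2K)$. By Markov's inequality, this has probability at most
$$\big(2K(1+s')^b/N\big)^\theta.\tag{4}$$

*Running out of rounds.* Put $a_\pm=(1\pm x)^{\theta/2}$. The derivative of $a_+-a_-$ in $x$ is at least $\theta$, by convexity of $t\mapsto t^{\theta/2-1}$. Thus $a_+-a_-\ge\theta s$, and
$$(pa_++qa_-)^2=pa_+^2+qa_-^2-pq(a_+-a_-)^2\le1-pq\,\theta^2s^2=:\beta^2,$$
where $0<\beta<1$.

Consider the process that equals $w_i^{\theta/2}2^{-I}\beta^{-(t-I)}$ after round $t$, and equals 0 if fewer than $t$ bits are read. It is a supermartingale with initial value at most 1. Let $E$ be the event that all $n$ bits are read. By the choice of $n$,
$$\mathbb E\big[\mathbf 1_E\,w_i^{\theta/2}\big]\le2^b\beta^{n-b}\le N^{-2}.$$
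This holds for every $i$, while $\sum_iw_i^{\theta/2}\ge T^{\theta/2}\ge\frac12$. Hence $\Pr[E]\le2/N$. Adding this to (4) proves (3), since $2K+2\le3K$.

*Evaluating the bound.* Take any admissible pair, and round $s$ up and $\theta$ down to the grid of Step 1. The pair stays admissible, and the expression in (2) grows by at most 2. So the chosen pair has value at most $\Lambda+2$.

By concavity, $\ln(1+s')\le\frac{K+1}{K-1}\ln(1+s)$. Since $\ln N\le L$ and $K-1\ge\Lambda+2$, inequality (3) gives
$$N\Pr[W=i]\le3K\exp\Big(\tfrac{K+1}{K-1}(\Lambda+2)\Big)\le3Ke^{\Lambda+4}\le164(\Lambda+4)e^\Lambda.\qquad\square$$

**Proposition 2.** *The coin $C$ is $\varphi$-robust with $\varphi=\frac14e^{-2\kappa(b+3)}$.*

*Proof.* The coin is unbiased under $\mathcal U$. Fix $c\in\{0,1\}$ and put $k=(h+b+1)/2$. At least $h$ of the $h+b$ bits are not interventions. Each of the first $h$ such bits equals $c$ with conditional probability at least $q$. Therefore
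$$\Pr[C=c]\ge\varphi_0:=\Pr[\mathrm{Bin}(h,q)\ge k].$$

We have $hp=(h+\delta h)/2\ge k$. A binomial variable is at least the floor of its mean with probability at least $\frac12$ [KB80]. Hence $u:=\Pr[\mathrm{Bin}(h,p)\ge k]\ge\frac12$. The data processing inequality for relative entropy gives
$$\tfrac12\ln\tfrac1{\varphi_0}-\ln2\le\mathrm{KL}(u\|\varphi_0)\le h\,\mathrm{KL}(p\|q)=h\delta\kappa\le\kappa(b+3).\qquad\square$$

*Proof of Theorem 2.* Combine Theorem 1 with Propositions 1 and 2. For the constants, use $\rho/8<N\le\rho/4$, together with $8\cdot164<e^8$ and $16\cdot8\cdot164<e^{10}$. $\square$

*Remark 3.* For every admissible $(s,\theta)$, Theorem 2 gives
$$\xi_{\rm pure}(\rho)\le(\ln\rho+4)\,e^{4\kappa(b+3)+10}\big((1+s)^b/\rho\big)^\theta.\tag{5}$$
The same bound holds for $\xi_{\rm add}$ without the factor $e^{4\kappa(b+3)}$. Taking the pair $(1,\alpha)$ shows that every $\xi>0$ is attainable, for all $\delta<1$ and all $b$, with error independent of the size of the database.

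### 4.3 The Lower Bound

An accurate mechanism must distinguish some pair of neighboring databases with advantage $\Omega(1/\rho)$ under $\mathcal U$. We show that a BCL source can multiply such an advantage by nearly $e^\Lambda$. An advantage is a difference of two probabilities, so we allow functions that take negative values.

**Theorem 3.** *Let $F:\{0,1\}^n\to\{-1,0,1\}$ have mean $e^{-L}$ under $\mathcal U$, where $L>0$, and let $\Lambda=\Lambda(L)$. Under some distribution in $\mathcal{BCL}(\delta,b)$, the mean of $F$ is at least $e^{-L+\Lambda-3\sqrt\Lambda}$.*

We follow the adversary's optimal value along an auxiliary random path. For each unit of progress in the logarithm of the conditional mean of $F$, the path uses at most $b/L$ interventions on average and gains at least $\Lambda/L$. The total progress is $L$. A second-moment estimate bounds the loss from exhausting the interventions early.

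For a prefix $v$, let $d(v)$ be the mean of $F$ when $v$ is completed uniformly. Let $V_j(v)$ be the largest mean of $F$ when $v$ is completed by a distribution in $\mathcal{BCL}(\delta,j)$. Then $V_j(v)\ge d(v)$.

If $|v|<n$, name the two one-bit extensions $v^+,v^-$ so that $d(v^+)\ge d(v^-)$. By biasing or fixing the next bit, we get
$$V_j(v)\ge tV_j(v^+)+(1-t)V_j(v^-)\qquad(q\le t\le p),\tag{6}$$
$$V_j(v)\ge V_{j-1}(v^+)\qquad(j\ge1).\tag{7}$$
When $d(v)>0$, put $g_j(v)=\ln(V_j(v)/d(v))\ge0$. For $\gamma\ge0$, put
$$\lambda(\gamma)=\inf_{(\sigma,\theta)\text{ admissible}}\big[1-\theta+\gamma\theta\ln(1+\sigma)\big].$$
Then $\lambda(b/L)=\Lambda/L$. By Lemma 1(a),
$$\lambda(0)=1-\alpha,\qquad\lambda(\gamma)\le\min\{1,\ 1-\alpha+\alpha\gamma\ln2\}.\tag{8}$$

**Lemma 2.** *Let $|v|<n$, $d(v)>0$, $j\ge0$ and $\gamma\ge0$, where $\gamma=0$ if $j=0$. There is a random pair $(v',j')$, with $v'\in\{v^+,v^-\}$, $d(v')>0$ and $j'\in\{j,j-1\}$, such that*
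$$\Delta=\mathbb E\ln\frac{d(v')}{d(v)}\qquad\text{and}\qquad\pi=\Pr[j'=j-1]$$
*satisfy the following:*

*(i) $\Delta\ge0$ and $\pi\le\gamma\Delta$;*

*(ii) $\mathrm{Var}[\ln d(v')]\le2\Delta$;*

*(iii) $g_j(v)\ge\mathbb E\,g_{j'}(v')+\lambda(\gamma)\Delta$.*

*Proof.* Write $d(v^\pm)=(1\pm s)d(v)$ with $s\ge0$. Since $F$ may be negative, $s$ may exceed 1. We distinguish two cases.

*Case 1: $s\ge1$.* Take $v'=v^+$, so that $\Delta=\ln(1+s)\ge\ln2$. Take $\pi=\min\{1,\gamma\Delta\}$. Then (i) and (ii) hold.

Put $R=e^{g_j(v^+)}\ge1$. Using (6) with $t=p$, and $V_j(v^-)\ge d(v^-)$, we get
$$e^{g_j(v)}\ge p(1+s)R-q(s-1)\ge(1+\delta s)R\ge(1+s)^{1-\alpha}R.$$
The last step holds because the concave function $(1+s)^{1-\alpha}$ agrees with $1+\delta s$ at $s=0$ and $s=1$. Thus $g_j(v)\ge g_j(v^+)+(1-\alpha)\Delta$.

If $j\ge1$, then (7) gives $g_j(v)\ge g_{j-1}(v^+)+\Delta$. Averaging the two bounds with weights $1-\pi$ and $\pi$, we obtain
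$$g_j(v)\ge\mathbb E\,g_{j'}(v')+(1-\alpha+\alpha\pi)\Delta.$$
Either $\pi=1$ or $\pi\ge\gamma\ln2$, so (iii) follows from (8).

*Case 2: $s<1$.* Put
$$u=\frac{1+s}2,\qquad\Delta=\mathrm{KL}(u\|\tfrac12),\qquad\pi=\min\Big\{\gamma\Delta,\ \frac{\max\{u-p,0\}}q\Big\},\qquad t=\frac{u-\pi}{1-\pi}.$$
Then $\pi<1$ and $\frac12\le t<1$. Let $(v',j')$ equal $(v^+,j-1)$, $(v^+,j)$ and $(v^-,j)$ with probabilities $\pi$, $(1-\pi)t$ and $(1-\pi)(1-t)$, respectively. Then $v'=v^+$ with probability $u$. So $\Delta=u\ln(1+s)+(1-u)\ln(1-s)$ is the required expectation, and (i) holds.

For (ii), write $s=\tanh x$. The variance is
$$u(1-u)(2x)^2=\frac{x^2}{\cosh^2x}\le s^2\le2\Delta,$$
by $x\le\sinh x$ and Pinsker's inequality.

For (iii), put $c=0$ if $t\le p$, and $c=\mathrm{KL}(t\|p)$ otherwise. Apply (6) with weight $\min\{t,p\}$, followed by Jensen's inequality. This gives
$$\ln V_j(v)\ge t\ln V_j(v^+)+(1-t)\ln V_j(v^-)-c.$$
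Average this with the logarithm of (7), and subtract $\ln d(v)=\mathbb E\ln d(v')-\Delta$. The result is
$$g_j(v)\ge\mathbb E\,g_{j'}(v')+\Delta-(1-\pi)c.\tag{9}$$
If $t\le p$ we are done, since $\lambda(\gamma)\le1$.

Suppose that $t>p$. Then $\pi<(u-p)/q$, so $\pi=\gamma\Delta$. The function $k\mapsto(t/p)^k+((1-t)/q)^k$ is less than 2 at $k=1$ and tends to infinity. It therefore equals 2 at $k=1/\theta$ for some $\theta\in(0,1)$. Hence there is $\sigma\in(0,1)$ with
$$t=p(1+\sigma)^\theta,\qquad1-t=q(1-\sigma)^\theta.$$
The pair $(\sigma,\theta)$ is admissible, and
$$\begin{aligned}(1-\pi)c&=\theta\big[(u-\pi)\ln(1+\sigma)+(1-u)\ln(1-\sigma)\big]\\&\le\theta\Delta-\gamma\Delta\,\theta\ln(1+\sigma).\end{aligned}$$
Here we used that $u\ln(1+\sigma)+(1-u)\ln(1-\sigma)$ is maximized at $\sigma=s$. Substituting in (9) proves (iii). $\square$

*Proof of Theorem 3.* Put $\gamma=b/L$. Start at the empty prefix $\varnothing$ with $j=b$, and make $n$ moves according to Lemma 2. Use the parameter $\gamma$ while $j\ge1$, and the parameter 0 afterwards. Let $v_k$ be the prefix after move $k$, and let $\Delta_k,\pi_k$ be the quantities of that move. Since $d(v_n)>0$, we have $d(v_n)=1$. So $\ln d$ increases by exactly $L$ along the path.

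Let $\tau$ be the first time at which $j=0$, or $n$ if there is no such time. Put
$$R=-\ln d(v_\tau)\ge0,\qquad S=\sum_{k\le\tau}\Delta_k.$$
Then $\mathbb ES=L-\mathbb ER$ and $\mathbb E\sum_{k>\tau}\Delta_k=\mathbb ER$. Summing (iii) along the path gives
$$g_b(\varnothing)\ge\lambda(\gamma)(L-\mathbb ER)+\lambda(0)\,\mathbb ER\ge\Lambda-\frac{\min\{b,\Lambda\}}L\,\mathbb ER.\tag{10}$$
The last step uses $\lambda(\gamma)-\lambda(0)\le\min\{\gamma,\lambda(\gamma)\}$, which follows from (8).

It remains to bound $\mathbb ER$. Let $I\le b$ be the number of moves that decrease $j$, and put
$$Z_1=I-\sum_{k\le\tau}\pi_k,\qquad Z_2=(L-R)-S.$$
Both are stopped sums of martingale differences. Hence $\mathbb EZ_1^2\le\mathbb E\sum_{k\le\tau}\pi_k=\mathbb EI\le b$. By (ii), $\mathbb EZ_2^2\le2\,\mathbb ES\le2L$.

If $R>0$, then $\tau<n$, so $I=b=\gamma L$. In that case (i) gives $\gamma L\le\gamma S+Z_1$, and therefore
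$$R=L-S-Z_2\le|Z_1|/\gamma+|Z_2|.$$
The bound $R\le|Z_1|/\gamma+|Z_2|$ also holds when $R=0$. Thus $\mathbb ER\le L/\sqrt b+\sqrt{2L}$. Since $\Lambda\le L$, the term subtracted in (10) is at most $\sqrt\Lambda+\sqrt{2\Lambda}\le3\sqrt\Lambda$. $\square$

Theorems 2 and 3 together give our main result.

**Theorem 4.** *Let $0<\delta<1$, $b\ge1$, $\rho\ge4$ and $\Lambda=\Lambda(\ln\rho)$. Then*
$$\begin{aligned}\Lambda-3\sqrt\Lambda-9&\le\ln\big(\rho\,\xi_{\rm add}(\rho)\big)\le\Lambda+\ln(\Lambda+4)+8,\\ \Lambda-3\sqrt\Lambda-9&\le\ln\big(\rho\,\xi_{\rm pure}(\rho)\big)\le\Lambda+\ln(\Lambda+4)+4\kappa(b+3)+10.\end{aligned}$$
*The lower bounds already hold for the Hamming weight query on $\lceil8\rho\rceil$ rows.*

*Proof.* The upper bounds are Theorem 2. Since $\xi_{\rm add}\le\xi_{\rm pure}$, it suffices to prove the lower bound for a mechanism $M$ that is $\xi$-additively private and has $(\mathcal U,\rho)$-utility.

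Put $m=\lceil8\rho\rceil$, $D_i=1^i0^{m-i}$ and $Q=\{z\in\mathbb Z:|z-m|<m/2\}$. Let $F_i$ be the indicator that the output on $D_i$ lies in $Q$. Since $Q$ is finite, each $F_i$ depends on finitely many bits.

Under $\mathcal U$, Markov's inequality gives $\mathbb EF_0\le\frac14$ and $\mathbb EF_m\ge\frac34$. So for some $i$, the function $F=F_{i+1}-F_i$ has uniform mean
$$e^{-L'}\ge\frac1{2m}\ge\frac1{18\rho}.\tag{11}$$
By privacy, the mean of $F$ is at most $\xi$ under every BCL distribution.

If $L'=0$, then $\xi\ge1$ and the claim holds. Otherwise $0<L'\le L+3$, where $L=\ln\rho$. Theorem 3 and Lemma 1(c) then give
$$\ln\frac1\xi\le L'-\Lambda(L')+3\sqrt{\Lambda(L')}\le L+3-\Lambda+3\sqrt{\Lambda+3}\le L-\Lambda+3\sqrt\Lambda+9.\qquad\square$$

The next two corollaries are proved in Appendix B.

**Corollary 1.** *Let $L=\ln\rho\to\infty$. The other parameters may vary with $\rho$, provided that $\delta$ stays bounded away from 1.*

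*(1) $\xi_{\rm pure}(\rho)=O(1/\rho)$ if and only if $\delta bL=O(1)$.*

*(2) Suppose that $\delta bL\to\infty$. If $\delta b=O(L)$, then $\ln(\rho\,\xi_{\rm pure})=\Theta(\delta L+\sqrt{\delta bL})$. If $\delta b=o(L)$, then $\ln(\rho\,\xi_{\rm pure})=(1+o(1))\Lambda$.*

*(3) Suppose that $1+\delta L=o(\ln(\xi\rho))$ and $0<\ln(\xi\rho)=o(L)$. Then the largest $b$ that permits $(\mathcal{BCL}(\delta,b),\xi)$-differential privacy with $(\mathcal U,\rho)$-utility is*
$$(1+o(1))\,\frac{\ln^2(\xi\rho)}{8\delta\ln\rho}.$$

**Corollary 2.** *Fix $\delta,\xi\in(0,1)$ and let $b\to\infty$. The optimal error for $\xi$-additive privacy is $(1+s_*)^{(1+o(1))b}$. The optimal error for $\xi$-differential privacy is at least this large. It is at most $e^{O(\delta b)}$, with an absolute constant, if $\delta\le\frac12$.*

### 4.4 Comparisons to Prior Work

*Constructions.* For $b=0$, Dodis et al. [DLMV12] achieve $\xi=O_\delta(\rho^{-\alpha})$. This corresponds to the admissible pair $(1,\alpha)$.

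For $b\ge1$, Theorem 2 of [YL15] states, for noise of scale $1/\varepsilon$, the privacy parameter
$$(p/q)^{\log_2\left(\frac{2e(2^b+1)}{1-e^{-1}}+1\right)}\,p^{-b}\,\big[2(2^b+1)e\varepsilon+1\big].$$
This is at least $q^{-b}>2^b$ for every $\varepsilon$, whereas our parameter tends to 0 as the noise grows.

Theorem 4 of [YL15] displays an error threshold of the form $c(\delta,b)/\xi$, with $c(\delta,b)\ge4^b$. It cannot be read as an error attainable for all $\xi$. Indeed, our Theorem 4 and the bound $\Lambda\ge\delta\ln\rho$ show that $\rho\,\xi_{\rm pure}(\rho)$ is unbounded. For fixed $\xi$ and $\delta\le\frac12$, our error grows as $e^{O(\delta b)}$. When $\delta$ is small, this tolerates $\Omega(1/\delta)$ times as many interventions as an error of $4^b$ would.

*Impossibility results.* The bound of [DY15] is $\ln(\xi\rho)\ge b\ln(1+\delta)-O(1)$. It shows that $\xi\le1$ requires $\delta b=O(\ln\rho)$, so Corollary 1 addresses the whole feasible range.

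Our lower bound has order at least $\sqrt{\delta b\ln\rho}$, which exceeds $\delta b$ by an unbounded factor when $\delta b=o(\ln\rho)$. For example, let $\delta\le1/\ln\rho$ and $b=\lceil1/\delta\rceil$. The earlier bound allows $\xi\rho=O(1)$, while the true value is $\exp((1+o(1))\sqrt{8\ln\rho})$. For fixed $\xi$, Corollary 2 raises the base $1+\delta$ to $1+s_*\approx1+2\delta$.

*Attacks on sources.* The extent to which an adversary can promote an event was determined for SV sources in [BKLR99], and for sequential bit-fixing sources in [LLS89]. For BCL sources, Dodis [Dod01] bounded the number of interventions that make an event almost certain. Theorem 3 also covers budgets too small for that, and it allows signed functions. Proposition 1 shows that its leading term $\Lambda$ cannot be improved.

Tracking the logarithm of a conditional mean is used in the tampering attacks of [EMM20]. Randomized corruptions that depend on the influence of the current step appear in [HK20].

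## A Proof of Lemma 1

*Proof.* In this proof $b$ may be any positive real number.

(a) The function $s\mapsto p(1+s)^\theta+q(1-s)^\theta$ is concave and equals 1 at $s=0$. Once it is at most 1 at a positive point, it stays at most 1. Decreasing $\theta$ preserves admissibility by Jensen's inequality. For $\theta>0$, the pair $(1,\theta)$ is admissible exactly when $p2^\theta\le1$, that is, when $\theta\le\alpha$.

(b) The function $\psi(s)=p\ln(1+s)+q\ln(1-s)$ is strictly concave. It vanishes at 0, is maximal at $\delta$, and tends to $-\infty$ as $s\to1$. So $s_*$ is unique and exceeds $\delta$. The expansion $\psi(s)=\delta s-s^2/2+O(s^3)$ gives $s_*=(2+o(1))\delta$. Finally, $\psi(s)$ is the derivative of $p(1+s)^\theta+q(1-s)^\theta$ at $\theta=0$, and it is negative on $(s_*,1)$. The case $s=1$ is covered by (a).

(c) Monotonicity follows from (2) and from $L-\Lambda=\sup\theta(L-b\ln(1+s))$. Taking $\theta=0$ gives $\Lambda\le L$. By (a), $\Lambda\ge(1-\alpha)L=L\log_2(1+\delta)\ge\delta L$.

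(d) Put $a=1-\theta$. For $0<s<1$, the binomial series gives
$$p(1+s)^\theta+q(1-s)^\theta=1+\theta s(\delta-aH),\qquad H=\sum_{k=2,4,\dots}(c_k-\delta s\,c_{k+1})s^{k-1},$$
where $c_k=\frac1{k!}\prod_{i=2}^{k-1}(i-\theta)$. Since $c_2=\frac12$ and $0\le c_{k+1}\le c_k\le\frac1k$, we have
$$\frac s2\Big(1-\frac{2s}3\Big)\le H\le\frac s{2(1-s^2)}.\tag{12}$$
For $\theta>0$ and $s<1$, admissibility is equivalent to $aH\ge\delta$.

*Lower bound.* Let $(s,\theta)$ be admissible with $\theta>0$. By (12), $a\ge2\delta/s-2\delta$, and this is trivially true for $s=1$ as well. Put $x=a+4\delta$. Then $\ln(1+s)\ge\frac s{1+s}\ge\frac{2\delta}x$. So the expression in (2) is at least
$$(x-4\delta)L+(1-x)\frac{2\delta b}x\ge\sqrt{8\delta bL}-2\delta b-4\delta L.$$
For $\theta=0$ the expression equals $L$, which is at least $\sqrt{8\delta bL}-2\delta b$.

*Upper bound.* Now put $x=\sqrt{2\delta b/L}\le1$, so that $\sqrt{8\delta bL}-2\delta b=(2x-x^2)L$. If $x+6\delta\ge1$, then $\Lambda\le L\le(2x-x^2+6\delta)L$.

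Otherwise, take $a=x+6\delta$ and $s=2\delta/(x+3\delta)$. By (12),
$$aH\ge\delta\,\frac{(x+6\delta)(x+5\delta/3)}{(x+3\delta)^2}\ge\delta,$$
so the pair is admissible. Its value in (2) is at most $(x+6\delta)L+(1-x)\frac{2\delta b}x=(2x-x^2+6\delta)L$.

*Order of magnitude.* For $2\delta b\le L$, combine these two bounds with $\Lambda\ge\delta L$ and $\sqrt{8\delta bL}-2\delta b\ge\sqrt{2\delta bL}$. For $2\delta b>L$, monotonicity in $b$ gives $\Lambda\ge L-4\delta L$. Together with (c), this yields $L/5\le\Lambda\le L$. $\square$

## B Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Here $\kappa(b+3)=O(\delta b)$.

(1) By Lemma 1(d), and since $b\ge1$ and $L\to\infty$, we have $\Lambda=O(1)$ if and only if $\delta bL=O(1)$. In that case also $\delta b=O(1)$. Now apply Theorem 4.

(2) By Lemma 1(d), $\Lambda=\Theta(\delta L+\sqrt{\delta bL})\to\infty$. Moreover, $\delta b=\sqrt{\delta b/L}\cdot\sqrt{\delta bL}$ is $O(\Lambda)$ in the first case and $o(\Lambda)$ in the second. Apply Theorem 4 again.

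(3) Put $\ell=\ln(\xi\rho)$. For a constant $c>0$, take $b=\lceil c\ell^2/(8\delta L)\rceil$. The hypotheses give $b\to\infty$, $\delta b=o(\ell)$ and $\delta L=o(\ell)$. By Lemma 1(d) and Theorem 4,
$$\ln(\rho\,\xi_{\rm pure})=(\sqrt c+o(1))\,\ell.$$
So $\xi$ is eventually attainable if $c<1$, and eventually unattainable if $c>1$. The claim follows because the class $\mathcal{BCL}(\delta,b)$ grows with $b$. $\square$

*Proof of Corollary 2.* For the additive upper bound, take any $s\in(s_*,1]$ and choose $\theta>0$ by Lemma 1(b). For every fixed $\epsilon>0$, Remark 3 shows that $\xi_{\rm add}\to0$ when $\rho=(1+s)^{(1+\epsilon)b}$.

For the pure upper bound we use (5). If $\delta\le\frac1{16}$, take the pair $(8\delta,\frac12)$, which is admissible by (12). If $\frac1{16}<\delta\le\frac12$, take $(1,\alpha)$. In both cases $\ln\rho=O(\delta b)$ suffices.

The lower bound adapts the threshold strategy of [Dod01]. Fix $0<s<s_*$. Since $\psi(s)>0$, there is $\theta>0$ such that
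$$p(1+x)^{-\theta}+q(1-x)^{-\theta}\le1\tag{13}$$
at $x=s$. By convexity, (13) holds for all $x\in[0,s]$. In the notation of Section 4.3, we claim that
$$V_j(v)\ge1-\big(d(v)(1+s)^j\big)^{-\theta}\qquad\text{whenever }d(v)>0.$$
This is clear if $|v|=n$ or $j=0$. Otherwise, write $d(v^\pm)=(1\pm x)d(v)$ and use backward induction on $|v|$. If $x\le s$, apply (6) with $t=p$, and then (13). If $x>s$, apply (7).

For the function $F$ in (11), the claim gives $\xi\ge1-(18\rho/(1+s)^b)^\theta$. Therefore
$$\rho\ge\tfrac1{18}(1-\xi)^{1/\theta}(1+s)^b.$$
Since $s<s_*$ was arbitrary, the lower bound follows for additive privacy, and hence also for differential privacy. $\square$
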